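# An alternating sign rule for the scattering phases of minimal chaotic cavities

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a minimal chaotic cavity (as many sites as channels, $M$, with a scattering matrix $\mathcal S$ from a circular ensemble), the time delay matrix $Q$ fixes $\mathcal S$ up to one sign per eigenphase. We ask how well these signs can be inferred from $Q$. For $\beta=1,2,4$, every $M$ and all distinct delay times, we prove that the staggered signs have nonnegative correlations of every order. An optimal guess is therefore to alternate the signs in order of increasing delay time, whatever the values of these times. The same rule assigns levels to two superposed independent spectra of equal size from one ensemble. It fails for circular log-gases with $0<\beta<1$. When one randomly chosen sign of the cavity is revealed, the best strategy gets on average $\chi_\beta$ more signs right than wrong. As $M\to\infty$ we prove $\chi_1\to2$, $\chi_2\sim c_2\ln M$ and $\chi_4\sim c_4\sqrt M$, with $c_2$ and $c_4$ in closed form.

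---

The work of Eisenbud, Wigner and Smith [1] attached to a scattering problem the Hermitian matrix $Q=-i\hbar\,\mathcal S^\dagger\partial_E\mathcal S$, whose eigenvalues are the proper delay times. For a large chaotic cavity with ideal leads, Brouwer, Frahm and Beenakker [2] showed that these times are independent of $\mathcal S$. At the spectrum edge a different regime appears [3]. Abbout [4] described it by the minimal chaotic cavity, in which $Q$ is a function of $\mathcal S$. This function is two-to-one on each eigenphase, so his joint density of the delay times is a sum over $2^M$ choices of signs.

Such sums have a long history. Gunson [5] summed over the ways of splitting one spectrum into two. Rains [6] showed that the moduli of the CUE eigenphases form two independent ensembles. Edelman and La Croix [7] treated the singular values of the GUE and sampled their splitting at random, and the orthogonal class was solved in [8]. These works determine what remains after the signs are forgotten. Weights similar to the individual terms of the sum also occur as Jastrow states of spin chains with irregular sites [9].

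Here we ask the converse question, which we have not found in the literature: *given the delay times, how well can the signs, and hence $\mathcal S$, be recovered?* We find the optimal rule at every $M$, and then its exact asymptotic performance in the three symmetry classes.

We start from the relation obtained in [4] at the band centre,

$$Q=\tfrac12-\tfrac14(\mathcal S+\mathcal S^\dagger).\tag{1}$$

At any other energy in the band, $Q$ is an increasing affine function of the right-hand side, with $\mathcal S$ multiplied by a fixed phase [4]. That phase preserves the circular ensembles, so Eq. (1) covers all energies. Kramers pairs are counted once.

Write the eigenphases as $\phi_j=s_j\theta_j$, with $0<\theta_1<\dots<\theta_M<\pi$ and $s_j=\pm1$. The delay times are $\tau_j=\sin^2(\theta_j/2)$. Thus $Q$ determines the $\theta_j$ and the eigenspaces of $\mathcal S$, and only the $s_j$ are missing. The eigenvectors are independent of the eigenphases, whose density is proportional to $\prod_{i<j}|e^{i\phi_i}-e^{i\phi_j}|^\beta$. With $\epsilon_j=\tan(\theta_j/2)$, this gives

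$$P(s\,|\,Q)\propto v(s)^\beta,\qquad v(s)=\prod_{i<j}|s_j\epsilon_j-s_i\epsilon_i|.\tag{2}$$

We write $\langle\cdot\rangle$ for this conditional average and $\mathbb E$ for the full ensemble average. Introduce the staggered signs $\sigma_j=(-1)^js_j$ and their products $\sigma_B=\prod_{j\in B}\sigma_j$. Our first result is the following.

*For every positive integer $\beta$, every $M$, all distinct delay times and every $B\subset\{1,\dots,M\}$,*

$$\langle\sigma_B\rangle\ge0.\tag{3}$$

*For $\beta=2$ and $4$ the inequality is strict whenever $|B|$ is even.*

To prove it, we separate even and odd powers in a Vandermonde determinant, as in [7,8], and keep track of the signs. Let $n=\lfloor M/2\rfloor$ and $A_0=\{2,4,\dots,2n\}$. For a set $A$ of $n$ indices put

$$c_A=\Delta_A\,\Delta_{A^c}\prod_{j\in A}\epsilon_j>0,\qquad \Delta_A=\prod_{i<j\in A}(\epsilon_j^2-\epsilon_i^2).$$

For $i<j$ the factor $s_j\epsilon_j-s_i\epsilon_i$ has the sign $s_j$, and $\prod_js_j^{j-1}=\sigma_{A_0}$. Hence $v=\sigma_{A_0}\det[(s_j\epsilon_j)^{k-1}]_{k,j}$. Expand this determinant along the rows $k\in A_0$. The columns $A$ contribute $c_A\prod_{j\in A}s_j$, with the Laplace sign $\prod_{j\in A}(-1)^j$. Therefore

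$$v(s)=\sigma_{A_0}\sum_{|A|=n}c_A\,\sigma_A.\tag{4}$$

Since $\sigma_A\sigma_{A'}=\sigma_{A\triangle A'}$, every integer power of $v$ is a combination of the $\sigma_B$ with nonnegative coefficients. By orthogonality, $\langle\sigma_B\rangle$ is the coefficient of $\sigma_B$ in $v^\beta$ divided by the constant term. This proves (3). Every set of even size can be written $A\triangle A'$ with $|A|=|A'|=n$. It thus has a positive coefficient in $v^2$, and hence in $v^4$, which proves strictness.

Equation (3) recalls Marshall's sign rule and Griffiths' first inequality [10]. It solves the inference problem in three senses.

(i) *On every set $B$ of channels, the alternating pattern is a most probable one.* A pattern $\sigma|_B=\rho$ has conditional probability $2^{-|B|}\sum_{B'\subset B}\langle\sigma_{B'}\rangle\rho_{B'}$, which is largest when all $\rho_j=1$.

(ii) *If $s_i$ is revealed, $(-1)^{i-j}s_i$ is an optimal guess for $s_j$.* By the symmetry $s\to-s$, the conditional mean of $s_j$ is $s_i\langle s_is_j\rangle$. The guess is thus right with probability $\frac12(1+\langle\sigma_i\sigma_j\rangle)\ge\frac12$.

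(iii) *No estimate $\hat s(Q)\in[-1,1]^M$ has a better overlap with $s$.* Expanding the power and using (3) term by term gives, for every integer $k\geq1$,

$$\Big\langle\Big(\sum_j\hat s_js_j\Big)^{2k}\Big\rangle\le\langle m^{2k}\rangle,\qquad m=\sum_j(-1)^js_j.\tag{5}$$

Several remarks are in order. First, the optimal rule uses only the order of the delay times. Their values affect how reliable the guess is, but no arrangement of clusters and gaps gives a reason to change it.

Second, level repulsion alone does not imply the rule. For $M=3$, Eq. (4) reads $v=c_{\{2\}}+c_{\{1\}}\sigma_1\sigma_2+c_{\{3\}}\sigma_2\sigma_3$. For any real $\beta>0$, $\langle\sigma_1\sigma_3\rangle$ then has the sign of

$$h(c_{\{1\}}+c_{\{3\}})-h(c_{\{1\}}-c_{\{3\}}),\qquad h(x)=(c_{\{2\}}+x)^\beta+(c_{\{2\}}-x)^\beta.$$

For $0<\beta<1$ the even function $h$ is strictly concave, so the correlation is negative.

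Third, the rule applies to superposed spectra. Let $x_1<\dots<x_{2n}$ be the union of two independent sequences of $n$ levels, each with density proportional to $\prod|x_i-x_j|^\beta\prod w(x_i)$. Let $s_j$ label the sequence containing $x_j$. Given the levels, $s$ has weight $\prod_{i<j,\,s_i=s_j}(x_j-x_i)^\beta$ on the set $\sum s_j=0$. This is the limit of (2) for $\epsilon_j=L+x_j$ and $L\to\infty$, because $v$ grows like $L^{n_+n_-}$, where $n_\pm$ count the two labels. Hence (3) and (i)–(iii) hold for this problem too, for integer $\beta$. In this limit the positivity can also be read from the expansion of the weight over non-crossing pairings, known for double dimers and level lines [11].

**The number of signs that can be recovered:** Reveal one sign, chosen uniformly at random, and guess all $M$ signs. By (ii), the largest possible mean of the number of right answers minus the number of wrong ones is

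$$\chi_\beta(M)=\frac1M\sum_{i,j}\mathbb E\,\sigma_i\sigma_j=\frac{\mathbb E\,m^2}{M}.\tag{6}$$

The sign rule has turned an optimization over all functions of $Q$ into an average over the circular ensemble. Our second result evaluates it.

*As $M\to\infty$,*

$$\chi_1=2-\frac{8\ln M}{\pi^2M}+O(1/M),\tag{7}$$

$$\chi_2\sim c_2\ln M,\qquad c_2=\frac{G(3/2)^8}{\pi}\approx0.544,\tag{8}$$

$$\chi_4\sim c_4\sqrt M,\qquad c_4=\frac{(\sqrt2-1)\,\pi^{3/2}\,G(3/2)^4}{2\,\Gamma(3/4)^2}\approx1.004,\tag{9}$$

*where $G$ is the Barnes function.*

The proofs are in Appendices A, B and C. For $\beta=1$, a revealed sign is worth asymptotically just one more correct sign than wrong among the others, however large the cavity. For $\beta=2$ its value grows logarithmically, and for $\beta=4$ as a power. In all three classes the best fraction of correct signs, $\frac12+\chi_\beta/2M$, tends to $\frac12$.

The bound carries over to the matrix $Q^-=(\mathcal S-\mathcal S^\dagger)/2i$, which has the eigenspaces of $Q$ and the eigenvalues $s_j\sin\theta_j$. By (5), any Hermitian $X(Q)$ with $\|X\|\le1$ satisfies $\mathbb E(\operatorname{Tr}XQ^-)^2\le M\chi_\beta$. For comparison, $\operatorname{Tr}(Q^-)^2$ has mean $M/2$.

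To conclude, the time delay matrix of a minimal chaotic cavity gives the Hermitian part of $\mathcal S$ exactly, but no estimate of the anti-Hermitian part has an overlap of order $M$. Alternation is optimal for the missing signs, and its gain follows a different law in each symmetry class. We leave open whether the sign rule, or its two-point case, holds for non-integer $\beta>1$.

## Appendix A: The orthogonal class

For $\beta=1$, Eq. (4) gives $\langle\sigma_B\rangle=c_{B\triangle A_0}/c_{A_0}$ if $|B\triangle A_0|=n$, and $0$ otherwise. In particular $\langle\sigma_i\sigma_j\rangle=0$ when $i\ne j$ have the same parity. Thus $\langle s_is_j\rangle=-\langle\sigma_i\sigma_j\rangle$ for all $i\ne j$, and

$$\mathbb E\,m^2=2M-\mathbb E\Big(\sum_js_j\Big)^2.$$

The Fourier series of $\operatorname{sgn}\phi$ and rotation invariance give

$$\mathbb E\Big(\sum_js_j\Big)^2=\frac8{\pi^2}\sum_{k>0\ \mathrm{odd}}\frac{\mathbb E|\operatorname{Tr}\mathcal S^k|^2}{k^2}.$$

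The COE form factor $\mathbb E|\operatorname{Tr}\mathcal S^k|^2$ equals $2k+O(k^2/M)$ for $k\le M$, and is at most $2M$ for $k>M$ [12]. The right-hand side is therefore $(8/\pi^2)\ln M+O(1)$, which proves (7).

## Appendix B: The unitary class

Fix $i\ne j$, and let primes refer to the system with these two indices removed. The terms of $v^2$ proportional to $\sigma_i\sigma_j$ come from the pairs $A'\cup\{i\}$, $A'\cup\{j\}$ with $|A'|=n-1$. Their coefficients satisfy

$$c_{A'\cup\{i\}}\,c_{A'\cup\{j\}}=(c'_{A'})^2\,\epsilon_i\epsilon_j\prod_{k\ne i,j}|\epsilon_k^2-\epsilon_i^2|\,|\epsilon_k^2-\epsilon_j^2|.$$

Also $\sum_{s'}v'^2=2^{M-2}\sum_{A'}(c'_{A'})^2$. Put

$$W=\prod_{k<l}|e^{i\phi_k}-e^{i\phi_l}|^2=2^{M(M-1)}v^2\prod_k\cos^{2M-2}(\theta_k/2).$$

Combining these three relations, we obtain

$$\sum_sW\sigma_i\sigma_j=8\sin\theta_i\sin\theta_j\prod_{k\ne i,j}g_{\theta_i,\theta_j}(\theta_k)\sum_{s'}W',$$

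where

$$g_{\theta,\theta'}(\phi)=4|\cos\phi-\cos\theta|\,|\cos\phi-\cos\theta'|.$$

The density of the ordered angles and their signs is $(2\pi)^{-M}W$. Summing over pairs and integrating gives, for $M\ge2$, the exact formula

$$\chi_2=1+\frac{2}{\pi^2M}\int_0^\pi\!\!\int_0^\pi\sin\theta\sin\theta'\;T_d(\theta,\theta')\,d\theta\,d\theta',\qquad d=M-2.\tag{B1}$$

Here $T_d$ is the average of $\prod_kg_{\theta,\theta'}(\phi_k)$ over the CUE of size $d$. It is the Toeplitz determinant with symbol $\prod_{a=1}^4|z-z_a|$, where the $z_a$ are $e^{\pm i\theta}$ and $e^{\pm i\theta'}$.

We use two known results on this determinant.

- Uniformly in the positions of the $z_a$, $T_d\le Cd\prod_{a<b}(|z_a-z_b|+1/d)^{-1/2}$ [13, Theorem 1.1].
- For fixed $\varepsilon>0$, $T_d=(1+o(1))\,d\,G(3/2)^8\prod_{a<b}|z_a-z_b|^{-1/2}$, uniformly when all $|z_a-z_b|>d^{-1+\varepsilon}$ [14, Theorem 1.2].

Since $\sqrt{\sin\theta\sin\theta'}\le\sin\frac{\theta+\theta'}2$, the first result bounds the integrand of (B1) by $Cd/(|\theta-\theta'|+1/d)$. Discard the regions where an angle is within $\varepsilon$ of $0$ or $\pi$, or where $|\theta-\theta'|<2d^{-1+\varepsilon}$. They contribute $O(\varepsilon\,d\ln d)+O(d)$ to the integral. Elsewhere the second result gives the integrand as

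$$(1+o(1))\,d\,\frac{G(3/2)^8\sqrt{\sin\theta\sin\theta'}}{4\,|\cos\theta-\cos\theta'|}=(1+o(1))\,d\left[\frac{G(3/2)^8}{4|\theta-\theta'|}+O_\varepsilon(1)\right].$$

Letting $d\to\infty$ and then $\varepsilon\to0$, the integral is asymptotic to $\frac\pi2G(3/2)^8\,d\ln d$. This proves (8).

## Appendix C: The symplectic class

We express $\chi_4$ through the second derivative of a parity average with four jumps. Fisher–Hartwig asymptotics for general $\beta$ are the subject of the recent work [15]. We do not use it, and derive directly the differentiated, uniform estimate that we need. The constants $C,c>0$ are independent of $M$ and of the vectors $\mathbf t$ and $p$ introduced below.

*1. Reduction to a parity average.* For $-\pi<t_1<\dots<t_4<\pi$, let $\omega=-1$ on $[t_1,t_2]\cup[t_3,t_4]$ and $\omega=1$ elsewhere. With $\mathcal P$ the symmetric density of the eigenphases, define

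$$\Phi_r(x_1,\dots,x_r)=\frac{M!}{(M-r)!}\int\mathcal P(x_1,\dots,x_r,\phi_{r+1},\dots,\phi_M)\prod_{k>r}\omega(\phi_k)\,d\phi_k ,$$

and $\Phi_r=0$ for $r>M$. Put $D(\mathbf t)=\Phi_0=\mathbb E\prod_k\omega(\phi_k)$. At fixed $x$,

$$\partial_{t_j}\Phi_r(x)=-2(-1)^j\,\Phi_{r+1}(x,t_j).\tag{C1}$$

In particular $\partial_{t_j}\partial_{t_l}D=4(-1)^{j+l}\Phi_2(t_j,t_l)$ for $j\ne l$.

For $0<\theta<\theta'<\pi$ set

$$\mathbf t(u)=(-\theta',\,-\theta+u,\,\theta+u,\,\theta').$$

Two eigenphases at $s\theta$ and $s'\theta'$ have the staggered product $-ss'\prod_k\omega(\phi_k)$, where $k$ runs over the other eigenphases and $\omega$ is taken at $\mathbf t(0)$. If these two points are $t_j$ with $j\in\{2,3\}$ and $t_l$ with $l\in\{1,4\}$, then $-ss'=(-1)^{j+l}$. Hence

$$\mathbb E\sum_{i<j}\sigma_i\sigma_j=\frac14\iint_{\theta<\theta'}(\partial_{t_2}+\partial_{t_3})(\partial_{t_1}+\partial_{t_4})D.$$

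By rotation invariance $\sum_j\partial_{t_j}D=0$, so that

$$\mathbb E\,m^2=M-\frac12\iint_{\theta<\theta'}\partial_u^2D(\mathbf t(u))\big|_{u=0}\,d\theta\,d\theta'.\tag{C2}$$

The function $|\Phi_r|$ is bounded by the $r$-point correlation function of the CSE. This is at most $C_rM^r$, because the kernel in Dyson's quaternion determinant has diagonal entries $O(M)$ and off-diagonal entries $O(M^2)$ and $O(1)$ [16]. Moreover $\Phi_r$ is a trigonometric polynomial of degree at most $2M$ in each $x_i$. By (C1), a derivative of $D$ of order $q$ is a bounded combination of terms $\partial_x^\mu\Phi_r$ with $r+|\mu|=q$. Bernstein's inequality then gives

$$|\partial_u^qD|\le C_qM^q.\tag{C3}$$

*2. Prüfer phases.* We use the representation of Killip, Nenciu and Stoiciu [17]. Let $\alpha_1,\alpha_2,\dots$ be independent and rotation invariant in the unit disc, with $P(|\alpha_k|^2>x)=(1-x)^{2k}$. Set $Y_1=0$ and

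$$\psi_k(t)=kt+2Y_k(t),\qquad Y_{k+1}(t)=Y_k(t)-\operatorname{Im}\ln\big(1-\alpha_ke^{i\psi_k(t)}\big).$$

Each $\psi_k$ is increasing. For an independent uniform angle $\eta$, the solutions of $\psi_M(t)\in\eta+2\pi\mathbb Z$ are distributed as the CSE eigenphases. Thus

$$D(\mathbf t)=\mathbb E\prod_{j=1}^4\operatorname{sgn}\sin\tfrac12(\psi_M(t_j)-\eta).\tag{C4}$$

The process $Y_k(t)$ is a centred martingale. Together with the monotonicity of $\psi_k$, this gives

$$\mathbb E|Y_k(t+u)-Y_k(t)|\le k|u|.\tag{C5}$$

For $p\in\mathbb R^4$ define

$$F_k(p,\mathbf t)=\mathbb E\exp\Big(i\sum_jp_jY_k(t_j)\Big),\qquad \nu=|p|^2/8,\qquad \ell=\max(1,|p|).$$

Let $\delta\le1$ be a lower bound for the mutual distances of the $t_j$ modulo $2\pi$, and put $R=M\delta$. We shall prove two estimates:

$$|L^\nu F_L-K^\nu F_K|\le CK^{\nu-1}/\delta\qquad\text{for }|p|\le2,\ 4\le K\le L,\tag{C6}$$

$$|F_M|\le C\ell R^{-3/5}\qquad\text{for }p\in\mathbb Z^4,\ |p|^2\ge12.\tag{C7}$$

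Expand one step of the recursion to third order in $\alpha_k$. The remainder is $O(\ell^4|\alpha_k|^4)$ on the whole disc, and odd orders average to zero. Since $\mathbb E|\alpha_k|^2=1/(2k+1)$ and $\mathbb E|\alpha_k|^4=O(k^{-2})$, the conditional mean of the new factor is

$$1-\frac1{8k}\Big|\sum_jp_je^{i\psi_k(t_j)}\Big|^2+O(\ell^4/k^2).$$

With $p^{jl}=p+2e_j-2e_l$, where $e_j$ are the unit vectors, it follows for $k\ge\ell^2$ that

$$(k+1)^\nu F_{k+1}(p)-k^\nu F_k(p)=-\frac18\sum_{j\ne l}p_jp_l\,e^{ik(t_j-t_l)}k^{\nu-1}F_k(p^{jl})+O(\ell^4k^{\nu-2}).$$

The same expansion shows that $k^{\nu-1}F_k(p^{jl})$ has increments $O(\ell^2k^{\nu-2})$. The partial sums of $e^{ik(t_j-t_l)}$ are $O(1/\delta)$. Summing by parts, as in [18], we get for $\ell^2\le K\le L$

$$|L^\nu F_L-K^\nu F_K|\le\frac C\delta\Big[\ell^2\big(K^{\nu-1}+L^{\nu-1}\big)+\ell^4\sum_{k=K}^{L-1}k^{\nu-2}\Big].\tag{C8}$$

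For $|p|\le2$ we have $\nu\le\frac12$, and this is (C6).

For $|p|^2\ge12$ we have $\nu\geq\frac32$, and the last sum is at most $L^{\nu-1}/(\nu-1)\le24L^{\nu-1}/\ell^2$. Taking $K=\ell^2$ and $L=M$ gives $|F_M|\le C\ell^2/R$, a bound which is trivial if $\ell^2>M$. This proves (C7) when $\ell\le R^{2/5}$.

Now let $\ell>R^{2/5}$. We may assume that $R$ is large. Put $r=\lceil MR^{-3/5}\rceil$ and $K=M-r\ge M/2$. For $K\le k<M$, replace the increment of $Y_k(t)$ by $\operatorname{Im}(\alpha_ke^{ikt+2iY_K(t)})$. The errors are martingale differences. Each has variance $O(r/M^2)$, since $\mathbb E(Y_k-Y_K)^2=O(r/M)$. The replacement therefore changes $F_M$ by $O(\ell r/M)=O(\ell R^{-3/5})$.

Given $\alpha_1,\dots,\alpha_{K-1}$, the new increments of $\sum_jp_jY_k(t_j)$ are the independent variables $\operatorname{Im}(\alpha_k\zeta_k)$, where

$$\zeta_k=\sum_jp_je^{ikt_j+2iY_K(t_j)},\qquad|\zeta_k|\le2\ell,\qquad\sum_k|\zeta_k|^2\ge\ell^2(r-C/\delta)\ge r\ell^2/2.$$

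The density of $\sqrt M\alpha_k$ is bounded below on the unit disc. Each factor $e^{i\operatorname{Im}(\alpha_k\zeta_k)}$ thus has a conditional mean of modulus at most $\exp[-c\min(|\zeta_k|^2/M,1)]$. The product of these bounds is at most

$$\exp\Big[-\frac{c\,r\ell^2}{2(M+4\ell^2)}\Big]\le\exp(-cR^{1/5}/10).$$

This completes the proof of (C7).

*3. The leading harmonics.* Let $R$ be large. In (C4), replace $\operatorname{sgn}\sin x=\sum_{p\ \mathrm{odd}}2e^{ipx}/(i\pi p)$ by its Fejér mean of order $\lceil R\rceil$. This mean is bounded by $1$ and its $L^1$ error is $O(R^{-1}\ln R)$. Since $\eta$ is uniform, the error in $D$ has the same order.

The average over $\eta$ keeps the odd vectors $p$ with $\sum p_j=0$. The largest $|p_j|$ is then fixed by the other three components, so $\sum\ell/|p_1p_2p_3p_4|=O(\ln^3R)$ over the vectors that occur. Applying (C7) to all vectors outside $\{\pm1\}^4$ gives

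$$D(\mathbf t)=\frac{16}{\pi^4}\sum_{p\in\{\pm1\}^4,\ \sum p_j=0}e^{iMp\cdot\mathbf t/2}F_M(p,\mathbf t)+O(R^{-3/5}\ln^3R).\tag{C9}$$

Take $\delta=\min(1,2\theta,\theta'-\theta,2\pi-2\theta')$ and $|u|\le1/M$. The points of $\mathbf t(u)$ stay at least $\delta/2$ apart. For the six vectors in (C9), use (C6) with $K=\lceil M/\sqrt R\rceil$ and $L=M$, and then (C5) for $F_K$. This gives

$$|F_M(p,\mathbf t(u))-F_M(p,\mathbf t(0))|\le C\Big(\frac KM\Big)^{1/2}\Big(\frac1{K\delta}+\frac KM\Big)=O(R^{-3/4}).$$

The phase $p\cdot\mathbf t(u)/2$ equals $\pm u$ for $p=\pm p^*$, where $p^*=(-1,1,1,-1)$. It is independent of $u$ for the other four vectors. Write $F=F_M(p^*,\mathbf t(0))$. For a suitable constant $b$ independent of $x$, the function

$$h(x)=D(\mathbf t(x/M))-\frac{32}{\pi^4}\operatorname{Re}(e^{ix}F)-b$$

is therefore $O(R^{-3/5}\ln^3R)$ on $[-1,1]$. Its derivatives are bounded by (C3). The Landau–Kolmogorov inequality on this interval,

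$$\|h''\|_\infty\le C\big(\|h\|_\infty+\|h\|_\infty^{19/20}\,\|h^{(40)}\|_\infty^{1/20}\big),$$

gives $h''(0)=O(R^{-5/9})$. For bounded $R$ the same bound on $M^{-2}\partial_u^2D+(32/\pi^4)\operatorname{Re}F$ follows directly from (C3). Since $\delta^{-5/9}$ is integrable, (C2) becomes

$$\mathbb E\,m^2=\frac{16M^2}{\pi^4}\iint_{\theta<\theta'}\operatorname{Re}F\,d\theta\,d\theta'+O(M^{13/9}).\tag{C10}$$

*4. The limit of $F$.* By (C6), $\sqrt MF_M(p^*,\mathbf t)$ converges, locally uniformly on distinct points, to a continuous function $\Lambda(\mathbf t)$. Taking $K=\lceil4/\delta\rceil$ in (C6) also gives $\sqrt M|F|\le C\delta^{-1/2}$, which is trivial if $M<K$. We identify $\Lambda$ by analytic continuation.

Rotation invariance and Gauss's summation formula give

$$f_k(z)=\mathbb E\,e^{izY_k(t)}=\prod_{r=1}^{k-1}\frac{\Gamma(2r+1)^2}{\Gamma(2r+1+z/2)\,\Gamma(2r+1-z/2)}.$$

Hence $k^{z^2/8}f_k(z)$ converges to an even entire function $\kappa(z)$. The duplication formulas for $\Gamma$ and $G$ yield

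$$\frac2\pi\,\kappa(1)=\frac{G(\frac14)\,G(\frac34)^2\,G(\frac54)}{G(\frac12)^2}=2^{-3/8}\pi^{-1/4}G(\tfrac32).\tag{C11}$$

Fix continuous functions $g_1,\dots,g_4$ with disjoint supports on the circle, and put

$$H_k(z)=k^{z^2/2}\int F_k(zp^*,\mathbf t)\prod_jg_j(t_j)\,d\mathbf t.$$

This function is entire. On $[-1,1]$, (C6) gives $|H_{2k}-H_k|=O(k^{-1/2})$. On $|z|\le2$, Hölder's inequality and the formula for $f_k$ give $|H_k|=O(k^C)$. Apply the two-constants theorem in the disc slit along $[-1,1]$. It gives $|H_{2k}-H_k|=O(k^{-1/4})$ on a fixed connected neighbourhood of the segment. There $H_k$ converges, along powers of $2$, to an analytic function $H$.

For imaginary $z$ we use a theorem of Lambert and Najnudel [19, Theorem 2 and Proposition 4]. For real $|\gamma|<\sqrt8$, the martingale $\int g\,e^{\gamma Y_k}dt/\mathbb E\,e^{\gamma Y_k}$ converges almost surely and is the conditional expectation of its limit. That limit is the integral of $g$ against the multiplicative chaos of a Gaussian field with covariance $-\frac14\ln|e^{it}-e^{it'}|$. The field is the same for all $\gamma$.

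For small $|\gamma|$ this chaos has finite fourth moments, so the convergence holds in $L^4$. The Gaussian moment formula then gives, for small imaginary $z$,

$$H(z)=\kappa(z)^4\int\prod_{j<l}|e^{it_j}-e^{it_l}|^{z^2p^*_jp^*_l/4}\prod_jg_j(t_j)\,d\mathbf t.$$

The right-hand side is entire, so the identity holds at $z=1$. As the $g_j$ are arbitrary and $\Lambda$ is continuous,

$$\Lambda(\mathbf t(0))=\kappa(1)^4\,\frac{(\sin\theta\sin\theta')^{1/4}}{|\cos\theta-\cos\theta'|^{1/2}}.$$

We now apply dominated convergence in (C10) and pass to the delay times $\tau=\sin^2(\theta/2)$:

$$\frac{\chi_4}{\sqrt M}\to\frac12\Big(\frac{2\kappa(1)}\pi\Big)^4\int_0^1\!\!\int_0^1\frac{[\tau(1-\tau)\,\tau'(1-\tau')]^{-3/8}}{|\tau-\tau'|^{1/2}}\,d\tau\,d\tau'.$$

By Selberg's formula [16] the integral equals

$$\frac{\sqrt\pi\,\Gamma(\frac38)^2\,\Gamma(\frac58)^2}{\Gamma(\frac34)^2}=\frac{2^{3/2}(\sqrt2-1)\,\pi^{5/2}}{\Gamma(\frac34)^2}.$$

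Together with (C11), this proves (9).
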